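# A MIDPOINT PROOF OF THE EXISTENCE OF AN OPTIMAL CONTROL FOR A STRICTLY MONOTONE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bock and Lovíšek [1] on the existence of an optimal control for a strictly monotone, hemicontinuous and uniformly coercive variational inequality. The control enters both the operator and the right hand side, in a weak-to-strong continuous way.

The proof in [1] shows that a weak limit of states solves the limit inequality, and so does the shorter standard argument based on Minty's lemma [4], [6]. We instead compare the weak limit directly with the state of the limit control, using their midpoint as the only test element. The uniform boundedness of the operators assumed in [1] is not needed.

## 1. The Existence Theorem

Let $U$ and $V$ be real reflexive Banach spaces. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $V$ and $V^*$, $[\cdot,\cdot]$ for their pairing, and $\rightharpoonup$ for weak convergence. Let $U_{ad}\subset U$ and $K\subset V$ be nonempty, closed and convex, with $U_{ad}$ bounded.

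We are given $f\in V^*$, a mapping $B\colon U_{ad}\to V^*$, and operators $A(e)\colon K\to V^*$ for $e\in U_{ad}$, with the following properties.

(1) *Strict monotonicity:* $[A(e)u-A(e)v,\,u-v]>0$ for all $e\in U_{ad}$ and all distinct $u,v\in K$.

(2) *Hemicontinuity:* $A(e)(u+t(v-u))\rightharpoonup A(e)u$ in $V^*$ as $t\to0+$, for all $e\in U_{ad}$ and $u,v\in K$.

(3) *Uniform coercivity:* there are $v_0\in K$ and $r\colon[0,\infty)\to\mathbb R$, with $r(t)\to\infty$ as $t\to\infty$, such that
$$[A(e)v,\,v-v_0]\ge\|v\|\,r(\|v\|)\qquad\text{for all } e\in U_{ad},\ v\in K.$$

(4) *Strengthened continuity in the control:* if $e_n\rightharpoonup e_0$ in $U_{ad}$, then $B(e_n)\to B(e_0)$ and $A(e_n)v\to A(e_0)v$ in the norm of $V^*$, for each $v\in K$.

These are the hypotheses of [1], except that we do not require a bound for $\|A(e)v\|_*$ on bounded sets.

The *state* of a control $e$ is the element $u(e)\in K$ satisfying
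$$[A(e)u(e),\,v-u(e)]\ge[f+B(e),\,v-u(e)]\qquad\text{for all } v\in K. \tag{5}$$

As in [1], the classical theory for a single operator makes this definition meaningful. We quote it in the form of [2, Theorem 1]. Let $K_0\subset V$ be closed and convex with $0\in K_0$. Let $T\colon K_0\to V^*$ be monotone and hemicontinuous, with $[Tx,x]/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K_0$. Then for each $g\in V^*$ there is $x\in K_0$ such that $[Tx-g,\,y-x]\ge0$ for all $y\in K_0$.

The choice $K_0=K-v_0$, $Tx=A(e)(x+v_0)$, $g=f+B(e)$ gives the solution $x+v_0$ of (5). Two distinct solutions, each tested with the other, would contradict (1).

Finally, let $\mathscr H$ be a Hilbert space, $C\in L(V,\mathscr H)$ and $z_d\in\mathscr H$.

**Problem P.** Find $e_0\in U_{ad}$ such that
$$J(e_0)=\min_{e\in U_{ad}}J(e),\qquad\text{where } J(e)=\|Cu(e)-z_d\|_{\mathscr H}^2 . \tag{6}$$

**Theorem 1.** *Under the assumptions above, Problem P has a solution.*

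**Proof.** Put $F(e)v=A(e)v-f-B(e)$. Adding (1), written for the pair $v$, $u(e)$, to (5) gives
$$[F(e)v,\,v-u(e)]>0\qquad\text{for all } e\in U_{ad},\ v\in K,\ v\ne u(e). \tag{7}$$

Let $(e_n)$ be a minimizing sequence for $J$ and put $u_n=u(e_n)$. Since $U$ is reflexive and $U_{ad}$ is bounded, closed and convex, we may assume that $e_n\rightharpoonup e_0\in U_{ad}$. By (4), the number $c=\sup_n\|f+B(e_n)\|_*$ is finite. From (3), and from (5) with $v=v_0$, we get
$$\|u_n\|\,r(\|u_n\|)\le[A(e_n)u_n,\,u_n-v_0]\le c\,(\|u_n\|+\|v_0\|). \tag{8}$$
Hence $(u_n)$ is bounded. Since $V$ is reflexive and $K$ is closed and convex, we may also assume that $u_n\rightharpoonup u\in K$.

Consider the midpoint $w=\tfrac12\,(u+u(e_0))\in K$. We have $w-u_n\rightharpoonup w-u=-(w-u(e_0))$, while $F(e_n)w\to F(e_0)w$ in norm by (4). Therefore
$$[F(e_0)w,\,w-u(e_0)]=-\lim_{n\to\infty}[F(e_n)w,\,w-u_n]\le0, \tag{9}$$
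because each term under the limit is nonnegative by (7). But (7) for $e=e_0$ allows (9) only if $w=u(e_0)$. Thus $u=u(e_0)$.

It follows that $Cu_n\rightharpoonup Cu(e_0)$ in $\mathscr H$. The norm is weakly lower semicontinuous, so $J(e_0)\le\liminf J(e_n)=\inf_{U_{ad}}J$. ∎

**Remark 1.** The minimizing sequence, the estimate (8) and the last step belong to the usual direct method and appear in [1]. The simplification lies in the central step, the identity $u=u(e_0)$.

In [1] this identity takes formulas (16)–(26). They involve a third weak limit, that of $A(e_n)u_n$, several estimates of upper and lower limits, and a passage to the limit along segments. The related result of Xiao and Sofonea [7] for strongly monotone operators likewise uses upper limits and pseudomonotonicity.

The shortest earlier method known to us uses Minty's lemma ([6]; [4, Chapter III, Lemma 1.5]); compare [5] for a problem with parameters in the operator. In the present setting it has four steps:

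- obtain $[F(e_0)v,\,v-u]\ge0$ for every $v\in K$ by a passage to the limit;
- substitute $v=u+t(z-u)$ with $z\in K$, and divide by $t$;
- let $t\to0+$, using hemicontinuity, to see that $u$ solves (5);
- appeal to the uniqueness of the solution.

Formula (9) is the first step at a single point, and the other three are no longer needed.

Inequality (7) is itself known as a strict Minty variational inequality (see, e.g., [3]). We claim no novelty for it, or for the elementary fact that it determines $u(e)$. What we have not found in the literature is the use of the midpoint, in place of Minty's lemma, to identify the weak limit.

**Remark 2.** Hemicontinuity and the theorem quoted from [2] serve only to define $u(e)$, without which Problem P cannot be stated. The proof of Theorem 1 uses no continuity or boundedness of $v\mapsto A(e)v$. The theorem therefore holds for every family satisfying (1), (3) and (4) for which (5) is solvable for each $e\in U_{ad}$, even when the continuity hypothesis of Minty's lemma fails.

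## 2. The Example

We check the hypotheses for the application proposed in [1], the choice of the thickness of an elastic plate lying above an obstacle.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $V$ be a closed subspace of $H^2(\Omega)$ containing no nonzero affine function, as is the case when the plate is clamped along a boundary arc. For an obstacle $\varphi$ and constants $m,M>0$, put $U=H^2(\Omega)$ and
$$K=\{v\in V:\ v\ge\varphi \text{ a.e. in }\Omega\},\qquad U_{ad}=\{e\in U:\ \|e\|_U^2\le M,\ e\ge m \text{ in }\Omega\}. \tag{10}$$
Both sets are closed and convex, and we assume that they are nonempty. With $B=0$, $E>0$ and $0<\mu<1$, define
$$[A(e)u,v]=\frac{E}{12(1-\mu^2)}\int_\Omega e^3\bigl((1-\mu)\,\nabla^2u:\nabla^2v+\mu\,\Delta u\,\Delta v\bigr)\,dx\,dy. \tag{11}$$

The imbedding $H^2(\Omega)\subset C(\bar\Omega)$ is compact, and $\|\nabla^2v\|_{L_2(\Omega)}$ is an equivalent norm on $V$. Hence there are $\alpha,\beta,\gamma>0$ such that, for all $e,e'\in U_{ad}$ and $v\in V$,
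$$[A(e)v,v]\ge\alpha\|v\|^2,\qquad \|A(e)v\|_*\le\beta\|v\|, \tag{12}$$
$$\|A(e)v-A(e')v\|_*\le\gamma\,\|e^3-(e')^3\|_{C(\bar\Omega)}\,\|v\|. \tag{13}$$
As $A(e)$ is linear, (12) gives (1) and (2). It also gives (3), with any $v_0\in K$ and $r(t)=\alpha t-\beta\|v_0\|$. Property (4) follows from (13) and the compact imbedding.

By Theorem 1, an optimal thickness exists for every load $f\in V^*$ and every cost of the form (6). In particular, $C$ may be the imbedding of $V$ into $L_2(\Omega)$, or the trace operator into $L_2(\Gamma)$ for a measurable part $\Gamma$ of $\partial\Omega$.

### Резюме

Даётся короткое доказательство теоремы Бока и Ловишека для вариационного неравенства со строго монотонными, хеминепрерывными и равномерно коэрцитивными операторами при усиленно непрерывной зависимости данных от управления. Слабый предел состояний отождествляется с состоянием предельного управления при помощи одного пробного элемента, середины соединяющего их отрезка.
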